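# Softmax Working Memory for Neural Network Estimators and Controllers: Worst-Case Error and Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Muthirayan and Khargonekar showed that an external working memory divides the peak error of a neural network (NN) estimator by $1+\alpha\le 2$, up to an additive term. Their theorem assumes that the memory already holds an accurate copy of the unknown hidden layer, and it relies on two-timescale averaging. We remove both hypotheses for the softmax memory used in their controller, with any number of slots and a normalized error gain $g$.

We consider a bounded signal measured without noise. The output weights are assumed bounded above and away from zero, and these weights and the hidden layer move at bounded speed. For a memory started at rest we prove an explicit error bound valid at all times. For uniformly continuous signals the bound tends to zero as $g$ grows, apart from a decaying initial error. If the network varies slowly, the same bound holds from any initial memory up to an exponential transient, because the slots merge. For a frozen network the bound is attained, which determines the worst-case asymptotic error exactly. We also prove that the closed control loop is bounded under any number of abrupt changes, provided the uncertainty grows at most linearly with small enough slope.

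## I. Introduction

People can act on recent experience long before slower learning has absorbed it. Neural Turing Machines [2] imitate this ability by connecting a network to a memory that it reads and writes through attention. Muthirayan and Khargonekar [1] brought the idea to NN adaptive control. Their design raises three quantitative questions. By how much does the memory reduce the error? Does it always help? Do more slots help more?

The main theorem of [1] addresses the first question for an estimation problem. It bounds the error $e_m$ of the estimator with memory by

$$|e_m(t)|\le \frac{e^{bl,\max}}{1+\alpha}+O\big(\alpha(\bar\delta+\delta_m)\big),\qquad \alpha\in(0,1]. \tag{1}$$

Here $e^{bl,\max}$ is the peak error of the frozen estimator without memory, and $\bar\delta$ is the NN approximation error. The constant $\delta_m$ is an *assumed* bound on the distance from the memory output to the true hidden layer. The theorem also requires an irreducible network, a matched initial condition, and stability hypotheses that allow the averaging theory of [13] to be applied. These hypotheses are not verified for a concrete memory.

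Later work treats strict feedback systems [3], hard attention [4], recurrent networks [5]–[7] and temporal attention [8]. It provides stability and convergence theorems and simulation evidence. To our knowledge, (1) has not been improved.

We analyze the memory that [1] actually implements. Under the boundedness and speed conditions of Assumption 1, our contributions are as follows.

- We replace (1) by an explicit bound with leading term $E/(1+g)$, where $E$ bounds the error of the network alone and $g>0$ is arbitrary. No $\delta_m$ appears, and for uniformly continuous signals there is no error floor as $g\to\infty$. A memory started at rest needs no timescale separation.
- We show that the slots merge exponentially when the query is slow. This extends the bound to every initial memory.
- For a frozen network we show that the bound is attained, for every gain and every number of slots.

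With one slot and frozen weights, the memory is a first-order filter. The decrease of such a filter's error with its gain is classical in disturbance observers [9], and related bounds appear in $\mathcal L_1$ adaptive control [10]. With several slots the loop is nonlinear, and its instantaneous gain can have the wrong sign (Section V). The new work lies in reducing this loop to the filter. The merging of slots resembles token clustering in self-attention [11], and our boundedness lemma is in the spirit of Meshulam's theorem on products of projections [12]. Neither result is used in the proofs.

Section II describes the memory, and Section III gives the estimation results. Section IV treats closed-loop stability. Section V discusses consequences and limitations. The proofs are in the appendices.

## II. Memory Augmented Architecture

Consider a two layer NN with hidden layer output $a\in[0,1]^N$ and output weights $\hat W$. The memory $\mu$ has columns, or slots, $\mu_1,\dots,\mu_{n_s}\in\mathbb R^N$. Its operations are

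$$\text{Memory Write:}\quad \dot\mu_i=\lambda z_i(a^+-\mu_i),\qquad a^+=c_wa+\hat Wq_\mu^T, \tag{2}$$

$$\text{Memory Read:}\quad M_r=\sum_i z_i\mu_i,\qquad z=\operatorname{softmax}(\mu^Tq). \tag{3}$$

The query is $q=a$ unless stated otherwise. The signal $q_\mu$ is a function of the observed error, and $c_w\ge0$ and $\lambda>0$ are constants. The choice $\lambda=1$ gives the memory of [1].

*Notation:* We write $\sigma$ for the sigmoid and $\tilde x=[x;1]$. The norm $\|\cdot\|$ is the Euclidean or induced norm, and $\|\cdot\|_F$ is the Frobenius norm. The $k$-fold composition of a function $\Gamma$ is $\Gamma^k$. Clipping to $[-U,U]$ is denoted by $\operatorname{sat}_U$. The spread of the memory is $D(t)=\max_{i,j}\|\mu_i(t)-\mu_j(t)\|$. Solutions are in the sense of Carathéodory, and relations involving derivatives hold almost everywhere.

## III. Working Memory Augmentation for Estimation

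Let $y=f_t(x)\in\mathbb R$ be the output of an unknown time varying function. The model in [1] is $y=W^T\sigma(S_t^T\tilde x)+\delta_t$ with $|\delta_t|\le\bar\delta$. The estimator with memory is

$$\hat y_m=\hat W_m^T(a+\alpha M_r),\qquad a=\sigma(\hat S_m^T\tilde x),\qquad e_m=y-\hat y_m. \tag{4}$$

The bound (1) assumes that $\|M_r-\sigma(S_t^T\tilde x)\|\le\delta_m$ when the input and the estimated weights are frozen. Our first lemma shows that $\delta_m$ cannot in general be made small.

**Lemma 1.** *Let $N\ge2$ and $\delta_t=0$, and freeze the input and the estimated weights. Suppose all sufficiently slow smooth variations of the biases are admissible. If $M_r$ is determined by the signal $y$ and satisfies the assumption above for all these variations, then $\delta_m$ is at least the distance from $\sigma(S_0^T\tilde x)$ to the boundary of $[0,1]^N$.*

For example, $\delta_m\ge1/2$ if every hidden unit starts at $1/2$. We therefore work directly with (2)–(3), taking $\hat W=\hat W_m$ and

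$$q_\mu=\frac{g\,e_m}{\alpha\|\hat W_m\|^2},\qquad g>0. \tag{5}$$

**Definition 1.** *The memory starts at rest if $\mu_i(0)=c_wa(0)$ for all $i$. The network error is*

$$d=y-(1+\alpha c_w)\hat W_m^Ta.$$

Thus $d$ is the error of the estimator without memory whose weights are $(1+\alpha c_w)\hat W_m$ and $\hat S_m$. If these weights follow the learning law of that estimator, then $d$ is its actual error at all times.

The matched start of [1] corresponds to $c_w=1$, $\hat W_m(0)=W/(1+\alpha)$ and $\hat S_m(0)=S_0$. In that case $|d(0)|\le\bar\delta$, and freezing the weights and the input gives $\sup|d|=e^{bl,\max}$.

**Assumption 1.**

*(i) $\hat W_m$ and $a$ are absolutely continuous, with*

$$0<w_-\le\|\hat W_m\|\le w_+,\qquad \|\dot{\hat W}_m\|\le\epsilon,\qquad \|\dot a\|\le\epsilon.$$

*(ii) $y$ is measurable, $|d|\le E$ for some $E>0$, and $|y(t)-y(t')|\le\omega(|t-t'|)$. The modulus $\omega$ is nondecreasing and subadditive, with $\omega(0)=0$.*

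The learning law is otherwise arbitrary and may be driven by $e_m$. For bounded $y$ one can always take

$$E=\sup|y|+(1+\alpha c_w)w_+\sqrt N. \tag{6}$$

Jumps are allowed, since $\omega$ need not be continuous at zero. No NN representation of $f_t$ is required.

The next two lemmas describe the contents of the memory.

**Lemma 2 (boundedness).** *Suppose Assumption 1 holds and $\|\mu_i(0)\|\le R_0$ for all $i$. Let*

$$\Gamma(X)=(1+g)(X+c_w\sqrt N)+\frac{gE}{\alpha w_-},\qquad R=\Gamma^{n_s+1}(R_0).$$

*Then the solution of (2)–(5) satisfies $\|\mu_i(t)\|\le R$ and $\|a^+(t)\|\le R$ for all $i$ and $t$. This remains true if $z(t)$ is any measurable probability vector.*

**Lemma 3 (merging of slots).** *Consider (2)–(3) with any measurable $a^+$ and any absolutely continuous query with $\|q\|\le\sqrt N$. Suppose $\|\mu_i\|\le R$ and $\|a^+\|\le R$ at all times. Put*

$$G=R\sqrt N,\qquad \nu=\frac{\lambda\,\mathrm e^{-2G}}{n_s},\qquad \epsilon^*=\frac{\nu\,\mathrm e^{-4G}}{16\,n_sR}. \tag{7}$$

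*If $\|\dot q\|\le\epsilon^*$, then $D(t)\le(1+8n_sG\mathrm e^{4G})\,\mathrm e^{-\nu t/2}D(0)$.*

To state the main theorem, define

$$p=\frac{\lambda(1+g)}{n_s},\qquad \theta=\frac g{1+g},$$

$$\Psi=\frac{E}{1+g}+\theta\int_0^\infty p\,\mathrm e^{-p\tau}\min\{\omega(\tau),2E\}\,d\tau, \tag{8}$$

$$C=(1+\alpha c_w)(\sqrt N+w_+)+\alpha c_w\Big(w_++\frac{n_s\epsilon}{\lambda}\Big)+\frac{\sqrt g\,E}{2w_-}.$$

**Theorem 1.** *Consider the estimator (2)–(5), with any $n_s\ge1$ and $g>0$, under Assumption 1.*

*(i) If the memory starts at rest, then for every $\epsilon\ge0$,*

$$|e_m(t)|\le\Psi+\frac{C\epsilon}{p}+|d(0)|\,\mathrm e^{-pt}\qquad\forall\,t\ge0. \tag{9}$$

*(ii) Suppose $\|\mu_i(0)\|\le R_0$ for all $i$, and take $R,\nu,\epsilon^*$ from Lemmas 2 and 3. If $\epsilon\le\epsilon^*$, then*

$$|e_m(t)|\le\Psi+\frac{C\epsilon}{p}+C'\mathrm e^{-\nu t/2}\qquad\forall\,t\ge0. \tag{10}$$

*The constant $C'$ depends only on $R_0$, the design parameters and the constants in Assumption 1. With the filtered query $\dot q=\epsilon^*(a-q)/\sqrt N$, $q(0)=a(0)$, the bound (10) holds for every $\epsilon$.*

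*(iii) Let $\epsilon=0$. For every $E$ and $\omega$ there is a signal satisfying Assumption 1 such that $\limsup_{t\to\infty}|e_m(t)|=\Psi$ from every initial memory.*

The proof is in Appendix C. The following consequence gives the direct comparison with (1).

**Corollary 1.** *Let $y$ be bounded and uniformly continuous, and let Assumption 1(i) hold with constants independent of $g$. Suppose the memory starts at rest and $|d(0)|\le\bar\delta$. Then for every $\rho>0$ and all sufficiently large $g$,*

$$|e_m(t)|\le\rho+\bar\delta\,\mathrm e^{-pt}\qquad\forall\,t\ge0.$$

*Proof:* Take $E$ from (6), and let $\omega$ be the modulus of continuity of $y$. As $g\to\infty$, we have $C/p=O(g^{-1/2})$. Also $\Psi\to0$, by dominated convergence in the variable $p\tau$. Now apply (9). ∎

The factor $1/(1+\alpha)\ge1/2$ in (1) can therefore be replaced by any positive number. The term $\delta_m$ disappears, and $\bar\delta$ remains only in a decaying transient.

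For signals of bounded rate, $\omega(\tau)=L\tau$ with $L>0$, integration in (8) gives

$$\Psi=\frac E{1+g}+\frac{\theta L}{p}\Big(1-\mathrm e^{-2pE/L}\Big)\le\frac{E+n_sL/\lambda}{1+g}. \tag{11}$$

For these signals, clipping the error makes the threshold on $\epsilon$ independent of the gain. We can also compare the memory with all other estimators.

**Theorem 2.** *Suppose Assumption 1 holds with $\omega(\tau)=L\tau$.*

*(i) Replace $ge_m$ in (5) by $\operatorname{sat}_U(ge_m)$, where $U>E+n_sL/\lambda$, and let $\|\mu_i(0)\|\le R_0$. There is $\epsilon_U>0$, independent of $g$, such that $\epsilon\le\epsilon_U$ implies*

$$\limsup_{t\to\infty}|e_m(t)|\le\Psi+C\epsilon/p.$$

*The write speed $\sum_i\|\dot\mu_i\|$ is bounded independently of $g$.*

*(ii) Let $\epsilon=0$, and consider signals with $d(0)=0$. Started at rest, the estimator (2)–(5) has a $\theta L$-Lipschitz output and peak error at most $E/(1+g)+\theta L/p$. Every estimator with a $\theta L$-Lipschitz output, causal or not, has peak error at least $E/(1+g)$ on some such signal.*

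The gap in part (ii) vanishes as $\lambda\to\infty$. Hence the factor $1/(1+g)$ is optimal at the given output speed.

## IV. Control Algorithm and Stability

### A. Control Algorithm

The method behind Lemma 2 also applies to the model reference controller of [1]. The plant and the reference model are

$$\dot x=Ax+B(u+f_t(x))+B_rs,\qquad \dot x_{\rm ref}=A_{\rm ref}x_{\rm ref}+B_rs, \tag{12}$$

where $A_{\rm ref}=A-BK$ is Hurwitz. In this section $e=x-x_{\rm ref}$. Let $P$ solve $A_{\rm ref}^TP+PA_{\rm ref}=-K_vI$ with $K_v>0$.

The memory is (2)–(3) with $\lambda=1$, $a=\sigma(\hat S^T\tilde x)$ and $q_\mu=e^TPB$. Write

$$\bar W=[\hat W;\hat b_w^T],\qquad \hat\sigma=[a;1],\qquad \hat\sigma'=[\operatorname{diag}(a_j(1-a_j));0^T].$$

The control law and the update laws, which follow [14] and use the leakage of [15], are

$$\begin{aligned}
u&=-Kx-\bar W^T\hat\sigma-\hat W^TM_r+v,\\
\dot{\bar W}&=\gamma_w(\hat\sigma-\hat\sigma'\hat S^T\tilde x)q_\mu-\kappa\gamma_w\|e\|\bar W,\\
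\dot{\hat S}&=\gamma_v\tilde xq_\mu\bar W^T\hat\sigma'-\kappa\gamma_v\|e\|\hat S.
\end{aligned} \tag{13}$$

The robustifying term $v$ may be any continuous function of the closed-loop state with $q_\mu v\le0$. In particular, $v=0$ is allowed.

### B. Stability Theorem

The stability theorem of [1] allows fewer than $\log\gamma_v^{0.25}$ abrupt changes. The case of infinitely many is left open there.

**Assumption 2.** *The command $s$ is bounded and measurable. The uncertainty $f_t(x)$ is measurable in $t$ and continuous in $x$. For all $t$ and $x$ it satisfies $\|f_t(x)\|\le F+\ell\|x\|$, where $2\ell\|PB\|<K_v$.*

**Theorem 3.** *Suppose Assumption 2 holds. For all $\gamma_w,\gamma_v,\kappa>0$, all $n_s$ and all initial states, the solutions of the closed loop exist on $[0,\infty)$ and are bounded. The bound depends on $f_t$ only through $F$ and $\ell$.*

For bounded uncertainties, $\ell=0$ and no gain has to be large. Theorem 3 places no limit on the number of jumps. It does require a global growth bound, whereas [1] works on a compact set, so neither stability theorem contains the other.

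## V. Discussion

*When memory helps.* For a frozen network and signals of bounded rate, (11) is the exact worst-case asymptotic error. With $\vartheta=pE/L$, it reads

$$\frac\Psi E=1-\theta+\theta\,\frac{1-\mathrm e^{-2\vartheta}}{\vartheta}.$$

The memory lowers the worst case exactly when $\vartheta$ exceeds the positive root $\vartheta_0\approx0.797$ of $1-\mathrm e^{-2\vartheta}=\vartheta$. Additional slots raise the worst case, because after merging they act as one slot written at rate $\lambda/n_s$. This is consistent with the loss of stored information under soft attention reported in [4].

**Table I.** Worst-case ratio $\Psi/E$ from (11), for $\lambda=E=L=1$.

| | $g=1$ | $g=19$ | $g=99$ |
|---|---|---|---|
| $n_s=1$ | 0.745 | 0.0975 | 0.0199 |
| $n_s=5$ | 1.188 | 0.287 | 0.0595 |

*Why a high-gain argument does not suffice.* Take $N=n_s=2$ and $\alpha=\lambda=1$, with

$$\hat W_m=[1;0],\quad a=[\tfrac12;\tfrac12],\quad \mu_1=[-8;\,8+2\ln3],\quad \mu_2=[8;-8].$$

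Then $z=[3/4;1/4]$. The coefficient of $ge_m$ in $\dot{\hat y}_m$ is

$$z_1^2+z_2^2-8z_1z_2(z_1-z_2)=-\tfrac18.$$

At this state the error feedback pushes the estimate the wrong way.

*Why the query must be slow in Lemma 3.* Linearize about a solution whose slots all equal $\bar\mu$. A difference of slots obeys $\dot\Delta=(-\lambda_sI+\dot{\bar\mu}q^T)\Delta$, where $\lambda_s=\lambda/n_s$. Take $a^+=q=(\frac12+\frac25\cos\varpi t)\mathbf 1$ and the periodic solution $\bar\mu$. The Floquet exponent along $\mathbf 1$ is

$$\lambda_s\Big(-1+\frac{2N}{25}\,\frac{\varpi^2}{\varpi^2+\lambda_s^2}\Big),$$

which is positive for $N\ge13$ and large $\varpi$.

*Limitations.* As in [1], measurements are free of noise. The threshold (7) is exponentially small in $R$, and we have not optimized it. For unequal slots with a fast, unfiltered query, we prove only boundedness. Theorem 3 does not assert a reduction of the closed-loop tracking error.

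## VI. Conclusion

We bounded the estimation error of a softmax working memory without assuming that it knows the true hidden layer. Under bounds on the size and speed of the network, a memory started at rest reduces the error on bounded, uniformly continuous signals by any prescribed factor, up to a decaying initial error. For a slow network the same holds asymptotically from any initial memory, and for a frozen network the bound is exact. A comparable formula for the closed-loop tracking error remains open.

## Appendix A: Proof of Lemma 1

Let $\sigma_0=\sigma(S_0^T\tilde x)$, and let $b>0$ be smaller than its distance to the boundary of the cube. Since $N\ge2$, there is a unit vector $w\perp W$. Let $\phi$ rise smoothly from $0$ to $b$.

The two paths $\sigma_0\pm\phi(t)w$ stay in a compact subset of $(0,1)^N$. Inverting the sigmoid realizes each of them by a variation of the biases, which is admissible if $\phi$ is slow enough. Both paths produce the same $y$, and hence the same $M_r$. Their endpoints are $2b$ apart, so $\delta_m\ge b$. ∎

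## Appendix B: Proofs of Lemmas 2 and 3

A slot that receives little attention forgets slowly, so the total energy of the memory need not decrease when it is large. The following lemma lets us consider only the largest slots.

**Lemma 4.** *Let $X_1,\dots,X_k\ge0$ be functions on $[0,T)$ whose squares are locally absolutely continuous. Let $\Gamma$ be nondecreasing on $[0,\infty)$, with $\Gamma(X)\ge X$. Suppose that for almost every $t$ and every nonempty index set $J$,*

$$\min_{i\in J}X_i\ge\Gamma\Big(\max_{i\notin J}X_i\Big)\quad\Longrightarrow\quad\frac d{dt}\sum_{i\in J}X_i^2\le0, \tag{14}$$

*where an empty maximum is zero. Then $X_i(t)\le\Gamma^k(\max_jX_j(0))$ for all $i$ and $t$.*

*Proof:* Put $\tau_{k+1}=\max_jX_j(0)$ and $\tau_l=\Gamma(\tau_{l+1})$ for $l=k,\dots,1$. Define

$$V_J=\sum_{i\in J}X_i^2-\sum_{l=1}^{|J|}\tau_l^2,\qquad V=\max_JV_J,$$

where the maximum includes $V_\emptyset=0$. Then $V$ is locally absolutely continuous and $V(0)=0$.

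Fix a time at which all these functions are differentiable and (14) holds. Let $J$ attain the maximum. Since $V-V_J$ has a minimum at this time, $\dot V=\dot V_J$. If $J$ is empty, this derivative is zero.

Otherwise let $j=|J|$. Removing an index cannot increase $V_J$, so $X_i\ge\tau_j$ for $i\in J$. Adding an index cannot increase it, so $X_i\le\tau_{j+1}$ for $i\notin J$. Since $\tau_j=\Gamma(\tau_{j+1})$, (14) gives $\dot V\le0$.

Therefore $V\le0$ at all times. Taking $J=\{i\}$ gives $X_i\le\tau_1$. ∎

*Proof of Lemma 2:* Let $\Pi$ be the orthogonal projection onto the span of $\hat W_m$. Since $e_m=d+\alpha\hat W_m^T(c_wa-M_r)$, we have

$$a^+=a_0-g\Pi M_r,\qquad a_0=c_w(I+g\Pi)a+\frac{g\,d\,\hat W_m}{\alpha\|\hat W_m\|^2},$$

and $\|a_0\|\le\Gamma(0)$.

For an index set $J$, put $M_J=\sum_{i\in J}z_i\mu_i$ and $H=\max_{i\notin J}\|\mu_i\|$. Then $\|M_r-M_J\|\le H$ and $M_J^T\Pi M_J\ge0$. Hence

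$$\frac1{2\lambda}\frac d{dt}\sum_{i\in J}\|\mu_i\|^2=M_J^Ta^+-\sum_{i\in J}z_i\|\mu_i\|^2\le\sum_{i\in J}z_i\|\mu_i\|\big(\Gamma(0)+gH-\|\mu_i\|\big).$$

Since $\Gamma(0)+gH\le\Gamma(H)$, condition (14) holds for $X_i=\|\mu_i\|$. Lemma 4 gives $\|\mu_i\|\le\Gamma^{n_s}(R_0)\le R$. Finally, $\|a^+\|\le\Gamma(0)+g\Gamma^{n_s}(R_0)\le R$. ∎

*Proof of Lemma 3:* Let

$$s_i=q^T\mu_i,\qquad Z=\sum_j\mathrm e^{s_j},\qquad \psi_i=\mathrm e^{-s_i}.$$

Then $|s_i|\le G$, $Z\le n_s\mathrm e^G$ and $\lambda z_i\ge\nu$. Because $\psi_iz_i=1/Z$ for every $i$,

$$\dot\psi_i=-\frac\lambda Z(q^Ta^+-s_i)-\psi_i\dot q^T\mu_i.$$

Fix $i$ and $j$, and put $\chi=\psi_i-\psi_j$ and $\Delta=\mu_i-\mu_j$. The written vector $a^+$ cancels in the difference:

$$\dot\chi=\frac\lambda Z(s_i-s_j)-\dot q^T(\chi\mu_i+\psi_j\Delta).$$

By the mean value theorem, $s_i-s_j=-\chi/\bar\psi$ for some $\bar\psi\in[\mathrm e^{-G},\mathrm e^G]$. Therefore

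$$\frac d{dt}|\chi|\le-(\nu-\epsilon^*R)|\chi|+\epsilon^*\mathrm e^G\|\Delta\|. \tag{15}$$

Next,

$$\dot\Delta=-\lambda z_j\Delta+\lambda(z_i-z_j)(a^+-\mu_i),\qquad z_i-z_j=-z_i\chi/\psi_j,$$

and so

$$\frac d{dt}\|\Delta\|\le-\nu\|\Delta\|+2\lambda R\,\mathrm e^G|\chi|. \tag{16}$$

Set $Q=8n_sR\,\mathrm e^{3G}$ and $\Lambda=\|\Delta\|+Q|\chi|$. By (7),

$$Q\epsilon^*\mathrm e^G=\frac\nu2,\qquad \frac{2\lambda R\,\mathrm e^G}{Q}=\frac\nu4,\qquad \epsilon^*R\le\frac\nu{16}.$$

Adding $Q$ times (15) to (16) gives $\dot\Lambda\le-\nu\Lambda/2$. Since $|\chi(0)|\le\mathrm e^G\sqrt N\|\Delta(0)\|$, we have $\Lambda(0)\le(1+8n_sG\mathrm e^{4G})D(0)$. The claim follows from $\|\Delta\|\le\Lambda$. ∎

## Appendix C: Proof of Theorem 1

*Step 1: the spread.* In case (i), regard $a^+$ and $q$ as given functions of time. The system (2)–(3) is locally Lipschitz in $\mu$ and invariant under permutations of the slots. By uniqueness, equal slots stay equal, so $D\equiv0$.

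In case (ii), Lemmas 2 and 3 give

$$D(t)\le C_1\mathrm e^{-\nu t/2},\qquad C_1=2R_0(1+8n_sG\mathrm e^{4G}). \tag{17}$$

The filtered query stays in $[0,1]^N$ and has speed at most $\epsilon^*$. Since $R$ does not depend on $\epsilon$, (17) then holds for every $\epsilon$. The query plays no further role in the proof.

*Step 2: an exact scalar equation.* Let $\lambda_s=\lambda/n_s$ and $\bar\mu=\frac1{n_s}\sum_i\mu_i$. Define

$$r=\bar\mu-c_wa,\qquad \xi=M_r-\bar\mu,\qquad h=\alpha\hat W_m^Tr,\qquad \eta=\alpha\hat W_m^T\xi.$$

Then $e_m=d-h-\eta$, $\|\xi\|\le D$ and $|\eta|\le\alpha w_+D$. Summing (2) gives $\dot{\bar\mu}=\lambda_s(a^+-M_r)$. Hence

$$\dot r=\lambda_s\Big(-r-\xi+\frac{g\,e_m\hat W_m}{\alpha\|\hat W_m\|^2}\Big)-c_w\dot a, \tag{18}$$

$$\dot h=\lambda_s(ge_m-h-\eta)+\pi=p(\theta d-h-\eta)+\pi, \tag{19}$$

where $\pi=\alpha\dot{\hat W}_m^Tr-\alpha c_w\hat W_m^T\dot a$. In particular,

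$$|\pi|\le\alpha\epsilon(\|r\|+c_ww_+). \tag{20}$$

*Step 3: a bound on $r$.* We have $he_m=h(d-\eta-h)\le(E+|\eta|)^2/4$. Taking the inner product of (18) with $r$ therefore gives

$$\frac12\frac d{dt}\|r\|^2\le\lambda_s\big(-\|r\|^2+b_1\|r\|+b_2^2\big),$$

$$b_1=D+\frac{c_w\epsilon}{\lambda_s},\qquad b_2=\frac{\sqrt g\,(E+|\eta|)}{2\alpha w_-}.$$

Thus $\frac d{dt}\|r\|\le\lambda_s(-\|r\|+b_1+b_2)$ whenever $\|r\|>b_2$. Put

$$\varrho=\frac{c_w\epsilon}{\lambda_s}+\frac{\sqrt g\,E}{2\alpha w_-}.$$

In case (i), $r(0)=0$ and $b_1+b_2=\varrho$, so $\|r\|\le\varrho$.

In case (ii), (17) gives a constant $C_2\ge\|r(0)\|$ with $b_1+b_2\le\varrho+C_2\mathrm e^{-\nu t/2}$. Then

$$\|r(t)\|\le\varrho+2C_2\mathrm e^{-\nu t/2}. \tag{21}$$

Indeed, (21) holds at $t=0$. Wherever $\|r\|$ exceeds the right side, its derivative is at most $-\lambda_sC_2\mathrm e^{-\nu t/2}$. Since $\nu\le\lambda_s$, this is at most the derivative of the right side.

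*Step 4: the error.* Extend $d$ to negative times by the value $d(0)$. Solving (19) and substituting into $e_m=d-h-\eta$ gives

$$\begin{aligned}
e_m(t)={}&\frac{d(t)}{1+g}+\theta\int_0^\infty p\,\mathrm e^{-p\tau}\big(d(t)-d(t-\tau)\big)\,d\tau+\mathrm e^{-pt}\big(\theta d(0)-h(0)\big)\\
&-\eta(t)+\int_0^t\mathrm e^{-p\tau}(p\eta-\pi)(t-\tau)\,d\tau.
\end{aligned} \tag{22}$$

Let $C_0=(1+\alpha c_w)(\sqrt N+w_+)$ and $\omega_E=\min\{\omega,2E\}$. The function $y-d$ is $C_0\epsilon$-Lipschitz, so

$$|d(t)-d(t-\tau)|\le\omega_E(\tau)+C_0\epsilon\tau.$$

The first two terms of (22) are therefore bounded together, in absolute value, by $\Psi+C_0\epsilon/p$.

In case (i), $h(0)=0$, $\eta=0$ and $|\pi|\le\alpha\epsilon(\varrho+c_ww_+)$. Since $C=C_0+\alpha(\varrho+c_ww_+)$, we obtain (9).

In case (ii), the additional terms come from $h(0)$, (17) and (21). Since $p\ge\nu$,

$$\int_0^tp\,\mathrm e^{-p\tau}\mathrm e^{-\nu(t-\tau)/2}\,d\tau\le2\mathrm e^{-\nu t/2}.$$

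Each transient term is thus at most a constant times $\mathrm e^{-\nu t/2}$. This proves (10).

*Step 5: sharpness.* Let $\epsilon=0$, so that $y-d$ is constant and $\pi=0$. Put $\mathcal T=\{k^2:k\ge1\}$ and choose $y$ so that

$$d(t)=E-\omega_E\big(\operatorname{dist}(t,\mathcal T)\big).$$

This function is measurable and satisfies $|d|\le E$. The distance is 1-Lipschitz, and $\omega_E$ is nondecreasing and subadditive. Hence $|d(t)-d(t')|\le\omega(|t-t'|)$.

At $t=k^2$ we have $d(t)=E$, and $d(t)-d(t-\tau)=\omega_E(\tau)$ for $0\le\tau\le k-\frac12$. By (17), $\eta$ decays exponentially from every initial memory. Dominated convergence in (22) gives $e_m(k^2)\to\Psi$. Together with (10), this proves (iii). ∎

## Appendix D: Proof of Theorem 2

*(i)* Let $R=\max\{R_0,\ c_w\sqrt N+U/(\alpha w_-)\}$, which does not depend on $g$. Then $\|a^+\|\le R$. Each slot moves toward $a^+$, so $\|\mu_i\|\le R$ and $\sum_i\|\dot\mu_i\|\le2\lambda R$.

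Put $b=(U-E-L/\lambda_s)/4>0$. We have $|\dot d|\le L+C_0\epsilon$ and $\|r\|\le R+c_w\sqrt N$. Take $\epsilon^*$ from (7) for this $R$. By (20), there is $\epsilon_U\in(0,\epsilon^*]$, independent of $g$, such that $\epsilon\le\epsilon_U$ implies

$$|\dot d|+|\pi|\le L+\lambda_sb.$$

By Lemma 3, $D$ decays exponentially. After some time we therefore have $(1+g)|\eta|\le b/2$.

Let $\tilde e=d-h$, so that $e_m=\tilde e-\eta$. The first equality in (19), with clipping, gives

$$\dot{\tilde e}=\dot d-\pi+\lambda_s\big(d-\tilde e+\eta-\operatorname{sat}_U(ge_m)\big).$$

If $g\tilde e\ge U-b$, then $\tilde e>0$ and $\operatorname{sat}_U(ge_m)\ge U-b-g|\eta|$. After the time above, this yields

$$\dot{\tilde e}\le\lambda_s\big(L/\lambda_s+E-U+\tfrac52b\big)\le-\lambda_sb.$$

The case $g\tilde e\le-(U-b)$ is symmetric. So from some finite time on, $|g\tilde e|\le U-b$ and $|ge_m|<U$. Clipping is then inactive, and Steps 2–4 of Appendix C, restarted at that time, prove the claim.

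*(ii)* Here $\eta=\pi=0$ and $h(0)=d(0)=0$. By (19),

$$h(t)=\theta\int_0^\infty p\,\mathrm e^{-p\tau}d(t-\tau)\,d\tau.$$

This function is $\theta L$-Lipschitz, and $\hat y_m$ differs from it by a constant. The upper bound follows from (9) and (11).

For the lower bound, let $d$ move at speed $L$ from $0$ to $-E$, then to $E$, and then stay constant. The second leg lasts $2E/L$, during which a $\theta L$-Lipschitz output changes by at most $2\theta E$. The error thus changes by at least $2E/(1+g)$. Its magnitude is at least $E/(1+g)$ at one end of that leg. ∎

## Appendix E: Proof of Theorem 3

The Carathéodory conditions hold, so local solutions exist. It suffices to bound a solution on its maximal interval of existence. The state $x_{\rm ref}$ is bounded because $A_{\rm ref}$ is Hurwitz. Put $\beta=\|PB\|$.

*The weights.* Let

$$\Xi=\frac{\|\bar W\|_F^2}{\gamma_w}+\frac{\|\hat S\|_F^2}{\gamma_v},\qquad \zeta^2=\|\bar W\|_F^2+\|\hat S\|_F^2.$$

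When $\Xi$ is differentiated along (13), the two terms containing $\hat\sigma'$ cancel. Hence

$$\tfrac12\dot\Xi=q_\mu\bar W^T\hat\sigma-\kappa\|e\|\zeta^2\le\|e\|\,\zeta\,\big(\beta\sqrt{N+1}-\kappa\zeta\big).$$

It follows that

$$\Xi\le\max\Big\{\Xi(0),\ \frac{\beta^2(N+1)}{\kappa^2\min(\gamma_w,\gamma_v)}\Big\}.$$

Thus $\zeta\le\bar w$ for a constant $\bar w$ independent of $f_t$.

*The error and the memory.* Put

$$c_1=\frac{K_v}2-\beta\ell>0,\qquad F_1=F+\ell\sup\|x_{\rm ref}\|+\bar w\sqrt{N+1}.$$

Let $X_0=(e^TPe)^{1/2}$ and $X_i=\|\mu_i\|$ for $1\le i\le n_s$. From (2), (12), (13) and $q_\mu v\le0$,

$$\tfrac12\tfrac d{dt}X_0^2\le-c_1\|e\|^2+\beta F_1\|e\|-\sum_{i\ge1}z_iq_\mu\hat W^T\mu_i,$$

$$\tfrac12\tfrac d{dt}X_i^2\le z_iX_i(c_w\sqrt N-X_i)+z_iq_\mu\hat W^T\mu_i.$$

Take a nonempty $J\subseteq\{0,\dots,n_s\}$, and let $H=\max_{i\notin J}X_i$.

If $0\in J$, the cross terms of the slots in $J$ cancel. This leaves

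$$\tfrac12\tfrac d{dt}\sum_{i\in J}X_i^2\le\|e\|\big(\beta F_1+\beta\bar wH-c_1\|e\|\big)+\sum_{i\in J\setminus\{0\}}z_iX_i(c_w\sqrt N-X_i).$$

If $0\notin J$, then $\|e\|\le H/\sqrt{\lambda_{\min}(P)}$, and

$$\tfrac12\tfrac d{dt}\sum_{i\in J}X_i^2\le\sum_{i\in J}z_iX_i\Big(c_w\sqrt N+\frac{\beta\bar wH}{\sqrt{\lambda_{\min}(P)}}-X_i\Big).$$

Since $\|e\|\ge X_0/\sqrt{\lambda_{\max}(P)}$, condition (14) holds in both cases with

$$\Gamma(H)=H+c_w\sqrt N+\frac{\beta\bar wH}{\sqrt{\lambda_{\min}(P)}}+\frac{\beta\sqrt{\lambda_{\max}(P)}}{c_1}\,(F_1+\bar wH).$$

Lemma 4 bounds every $X_i$ by $\Gamma^{n_s+1}(\max_jX_j(0))$. All states are therefore bounded, and the solution extends to $[0,\infty)$. ∎
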